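\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\interior}{int}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Sharp Coupling Thresholds for Deadlock in Safe Formation Control Among Spherical Obstacles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how strongly the agents of a formation may be coupled before their individual safety filters can trap it. We study fully actuated agents among disjoint spherical obstacles in $\R^n$, $n\geq2$. They follow an isotropic, Laplacian-coupled reference model with a decentralized Control Barrier Function filter, a constant safety buffer, and no inter-agent constraints. We find an explicit constant $\kappa_n$, equal to $2+\sqrt3$ in the plane and $3+\sqrt7$ in space. If the coupling matrix has condition number at most $\kappa_n$, then for every graph and obstacle layout, almost every target formation is reached from almost every initial state. The constant is optimal in every dimension. In the plane we also find the exact critical gain of every bipartite graph, and optimal two-sided spectral bounds for all graphs. The conclusions pass to uncertain agents that track the reference model adaptively.
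\end{abstract}

\section{Introduction}

A convenient way to make a multi-agent system (MAS) safe is to design a formation controller for free space and let each agent correct its own command with a Control Barrier Function (CBF) \cite{Ames}. Solano-Castellanos, Fisher and Annaswamy \cite{Source} develop this architecture for uncertain agents. They filter a graph-based reference model and make the agents track it adaptively. Their design bounds the coupling gain only from below.

Coupling has a cost, however. Two agents that would each slide around a round obstacle can be held against it by the link between them. The safe set is connected, and each agent alone would succeed, yet the formation stops. We ask for the largest coupling at which this cannot happen, whatever the number, sizes and positions of the obstacles.

Earlier work treats neighboring problems. A single robot among spheres reaches its goal almost globally under navigation functions \cite{KR} or velocity projection \cite{Berkane}. CBF controllers can create stable undesired equilibria \cite{Reis}. These are characterized for one barrier in \cite{Chen,Mestres}, with a detailed classification for planar systems. For one robot descending a convex potential, Paternain, Koditschek and Ribeiro \cite{PKR} exclude spurious minima when the condition number is below $1+d/r$, where $r$ is the radius of an obstacle and $d$ is the distance from its center to the goal. Uniformly in the goal, this allows condition number $2$. It is the closest result we know, but it needs disjoint, strongly convex obstacles, whereas the forbidden sets in the joint state space of an MAS are intersecting cylinders. Safety filters for coupled formations are designed in \cite{Butler}, and deadlock caused by inter-agent collision constraints is analyzed in \cite{Grover}. Condition numbers also govern synchronization on spheres \cite{REW,McRae}, where every agent is confined to a sphere at all times.

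Our contribution is a sharp answer for fully actuated agents with an isotropic reference model and a constant buffer. We show that a condition number of at most $\kappa_n=n+\sqrt{8n}+O(1)$ makes every deadlock unstable, for any number of agents and disjoint spherical obstacles. Above $\kappa_n$, one ball can trap $n$ fully connected agents. In the plane, a spectral radius $\rho$ locates the transition for each graph. The transition always lies between $\rho=1/\sqrt3$ and $\rho=\sqrt3-1$, and it is at $1/\sqrt3$ for all bipartite graphs, including all trees.

Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:problem} states the problem. The thresholds are in Section~\ref{sec:main}, followed by an example in Section~\ref{sec:example}. All proofs are collected in the appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Graphs and Notation}

Throughout, $n\geq2$ and $\cG$ is a connected undirected graph on $M\geq2$ vertices with neighbor sets $\mathcal N_i$. Its degree and adjacency matrices are $D(\cG)$ and $A(\cG)$. The Laplacian $L=D(\cG)-A(\cG)$ has eigenvalues $0=\lambda_1<\lambda_2\leq\dots\leq\lambda_M$.

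\textit{Notation:} A joint vector is $v=(v_1,\dots,v_M)$ with $v_i\in\R^n$. Norms and inner products are Euclidean. An $M\times M$ matrix acts by $(Kv)_i=\sum_jK_{ij}v_j$. For $K\succ0$, $\cond(K)$ is the ratio of its largest to its smallest eigenvalue.

\subsection{Sphere Worlds and Barrier Functions}

\textbf{Definition 1 \cite{KR}:} A \emph{sphere world} $\cS\subset\R^n$ is a closed ball from which finitely many open balls are removed. The closures of the removed balls are pairwise disjoint and lie in the interior of the outer ball.

\textbf{Definition 2:} A \emph{barrier} for $\cS$ is a smooth $h:\R^n\to\R$ that is positive on $\interior\cS$ and negative outside $\cS$, with $\nabla h\neq0$ on $\partial\cS$.

The product of the quadratic barriers of the individual spheres is one example. For $p\in\partial\cS$, let $\nu(p)$ be the unit normal pointing into $\cS$. Let $\sigma(p)=1/r$ on an obstacle of radius $r$, and $\sigma(p)=-1/r$ on an outer sphere of radius $r$. In both cases the center of the sphere is $o=p-\nu/\sigma$. If $p-y\in\interior\cS$, then $\|p-y-o\|^2-r^2=\|y\|^2-2\ip{y}{\nu}/\sigma$ has the sign of $\sigma$. Hence
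\begin{equation}\label{eq:sphere}
\sigma\|y\|^2>2\ip{y}{\nu}.
\end{equation}

\section{The Control Problem}\label{sec:problem}

As in \cite{Source}, agent $i$ obeys
\begin{equation}\label{eq:plant}
\dot x_i=Ax_i+B\left[\Lambda u_i+\Xi\,\omega(x_i,t)\right],
\end{equation}
where $A$, $\Lambda$ and $\Xi$ are unknown constant matrices.

\textbf{Assumption 1:} $B\in\R^{n\times n}$ is known and invertible. $\Lambda$ is diagonal and invertible, with known signs. The known function $\omega$ is bounded, continuous, and locally Lipschitz in $x_i$.

\textbf{Assumption 2:} The safe set of each reference agent is a sphere world $\cS$ with barrier $h$, and the target formation $x^\star$ lies in $(\interior\cS)^M$. There are no inter-agent constraints.

We use the reference model of \cite{Source} with $A_m=-aI$ and $B\Theta=kI$, where $a,k>0$:
\begin{equation}\label{eq:ref}
\dot z_i=-az_i+k\zeta_i(z),\quad
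\zeta_i(z)=\sum_{j\in\mathcal N_i}(z_j-z_i)-\Delta_i .
\end{equation}
Its \emph{coupling matrix} is
\begin{equation}
K=aI+kL,\qquad \cond(K)=1+k\lambda_M/a .
\end{equation}
The nominal command is $\Delta^\star=-Kx^\star/k$, which gives $\dot z=-K(z-x^\star)$. For some $\alpha_0>0$, each agent replaces it by
\begin{equation}\label{eq:qp}
\begin{aligned}
\argmin_{\Delta_i}\quad&\|\Delta_i-\Delta_i^\star\|^2\\
\text{subject to}\quad&\nabla h(z_i)^T\dot z_i\geq-\alpha_0h(z_i).
\end{aligned}
\end{equation}

\noindent\textbf{Remark 1:} The design rule in Theorem 1 of \cite{Source} admits every $k>0$. In its notation, $R=\varrho BB^T$ and $Q_0=2(1+a\varrho)BB^T$ give $k=c/\varrho$ for any $\varrho>0$. We label each constant nominal command by its rest point $x^\star$. The commands used in \cite{Source} are those that sum to zero, and they correspond to rest points with centroid at the origin.

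\noindent\textbf{Remark 2:} Adding a constant buffer $\upsilon$ to the constraint in (\ref{eq:qp}) replaces $h$ by $h-\upsilon/\alpha_0$. We regard this as already done, so $\cS$ includes the margin for the tracking error. The state-dependent buffer of \cite{Source} is not treated.

\textbf{Definition 3:} A \emph{deadlock} is an equilibrium $z\in\cS^M$ of (\ref{eq:ref}), (\ref{eq:qp}) with $z\neq x^\star$. A \emph{trap} is a locally exponentially stable deadlock.

\textbf{Definition 4:} $K$ \emph{navigates} if, for every sphere world in $\R^n$, every barrier and every $\alpha_0>0$:
\begin{enumerate}
\item[(a)] for every target, every deadlock is Lyapunov unstable;
\item[(b)] for almost every target, $z(t)\to x^\star$ from almost every $z(0)\in\cS^M$.
\end{enumerate}
$K$ \emph{can be trapped} if there are a sphere world and a nonempty open set of targets for which a trap exists, for every barrier and every $\alpha_0>0$.

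These two properties exclude each other. The problem is to decide which one holds from $a$, $k$, $\cG$ and $n$ alone.

\section{Coupling Thresholds for Safe Formation Control}\label{sec:main}

We first reduce the problem to the sign of a quadratic form. Theorems 1 and 2 then give the threshold in any dimension, Theorem 3 refines it in the plane, and Corollary 1 returns to the uncertain agents.

\subsection{Deadlocks and Their Stability}

For $z\in\cS^M$, put $y=z-x^\star$ and $f=Ky$. Let $\cC=\{i:z_i\in\partial\cS\}$ be the set of agents in contact, and write $\nu_i=\nu(z_i)$ for $i\in\cC$.

\textbf{Lemma 1:} The set $\cS^M$ is forward invariant. A point $z\in\cS^M$ is an equilibrium if and only if
\begin{equation}\label{eq:kkt}
f_i=\ell_i\nu_i,\ \ \ell_i\geq0\ \ (i\in\cC),\qquad f_i=0\ \ (i\notin\cC).
\end{equation}
At an equilibrium, let $\mu_i=\sigma(z_i)\ell_i$ for $i\in\cC$ and $\mu_i=0$ otherwise, and define
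\begin{equation}\label{eq:H}
\begin{gathered}
H(v)=\ip{v}{Kv}-\sum_i\mu_i\|v_i\|^2,\\
\mathcal T=\{v: v_i\perp\nu_i\text{ for all }i\in\cC\}.
\end{gathered}
\end{equation}
\begin{enumerate}
\item[(i)] If $H$ takes a negative value on $\mathcal T$ at every deadlock, for every sphere world and target, then $K$ navigates.
\item[(ii)] If at some deadlock $\ell_i>0$ for all $i\in\cC$ and $H$ is positive definite on $\mathcal T$, then that deadlock is a trap and $K$ can be trapped.
\end{enumerate}

The proof is in Appendix~\ref{app:lemma}. The lemma uses known ingredients: the descent property of safe gradient flows \cite{Allibhoy}, and the equilibrium and Jacobian calculations made for one barrier in \cite{Chen,Mestres}.

\subsection{The Threshold in Any Dimension}

Let $\kappa_n$ be the larger root of
\begin{equation}\label{eq:kappa}
\kappa^2-\chi_n\kappa+(n-1)=0,
\end{equation}
where $\chi_2=4$ and $\chi_n=n-1+2\sqrt{2(n-1)}$ for $n\geq3$. Thus
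\[
\kappa_2=2+\sqrt3,\qquad\kappa_3=3+\sqrt7,\qquad\kappa_4\approx7.50 .
\]
Our first main result is the following.

\textbf{Theorem 1:} If $\cond(\Sigma K\Sigma)\leq\kappa_n$ for some positive diagonal matrix $\Sigma$, then $K$ navigates. In particular, $K$ navigates whenever
\begin{equation}\label{eq:gain}
k\lambda_M\leq(\kappa_n-1)\,a .
\end{equation}

The proof is in Appendix~\ref{app:one}.

\noindent\textbf{Remark 3:} The proof uses only that $K$ is symmetric and positive definite. It therefore also covers weighted graphs and agent-dependent gains $a_i$.

\noindent\textbf{Remark 4:} Summing a Hessian over a family of projected test directions is a standard device in synchronization on spheres \cite{Markdahl,McRae}, and we take the use of a diagonal preconditioner from \cite{McRae}. Here the directions come from dilating and rotating the formation error. Inequality (\ref{eq:sphere}) then eliminates the unknown radii, and Jensen's inequality reduces the whole network to one scalar.

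\textbf{Theorem 2:}
\begin{enumerate}
\item[(i)] Let $\cG$ be the complete graph on $n$ vertices. If (\ref{eq:gain}) fails, then $K$ can be trapped, and one obstacle suffices. Hence $\kappa_n$ cannot be increased for any $n\geq2$.
\item[(ii)] Let $\cG$ be any connected graph. If $M<n$, then $K$ navigates for every $k>0$. If $M\geq n$, then $K$ can be trapped for all sufficiently large $k$.
\end{enumerate}

The proof is in Appendix~\ref{app:two}.

\noindent\textbf{Remark 5:} Sphere worlds are connected, and each construction can be translated so that the target has centroid zero. Connectedness of the safe set, which is the geometric hypothesis in Theorem 3(ii) of \cite{Source}, therefore does not ensure convergence under a constant buffer, even from almost every initial state. In the present setting, (\ref{eq:gain}) is a hypothesis that restores it for almost every target.

\subsection{Planar Formations}

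Condition (\ref{eq:gain}) is optimal over all graphs, but it can be conservative for a given one, such as a large star. In the plane a finer parameter is available. Let $\rho$ be the spectral radius of
\begin{equation}\label{eq:rho}
k\,\big(aI+kD(\cG)\big)^{-1}A(\cG).
\end{equation}
It increases from $0$ to $1$ as $k$ increases from $0$ to $\infty$.

\textbf{Theorem 3:} Let $n=2$.
\begin{enumerate}
\item[(i)] If $\rho\leq1/\sqrt3$, then $K$ navigates.
\item[(ii)] If $\cG$ is bipartite and $\rho>1/\sqrt3$, then $K$ can be trapped.
\item[(iii)] For any $\cG$, if $\rho>\sqrt3-1$, then $K$ can be trapped. No smaller constant has this property.
\end{enumerate}

The proof is in Appendix~\ref{app:three}.

\noindent\textbf{Remark 6:} For a $d$-regular graph, $\rho=kd/(a+kd)$. Then $K$ navigates if $kd/a\leq(1+\sqrt3)/2$ and can be trapped if $kd/a>1+\sqrt3$. The degree thus fixes the admissible gain within a factor of two, regardless of $M$ and $\lambda_2$.

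\noindent\textbf{Remark 7:} One may instead impose one constraint per sphere in (\ref{eq:qp}), as in the simulations of \cite{Source}. Zero velocity remains feasible, and near an equilibrium only the constraint of a touched sphere can bind. All our traps therefore remain traps. The positive results also carry over, provided that the resulting vector field is locally Lipschitz near $\cS^M$.

\subsection{The Adaptive Closed Loop}

With $\gamma>0$ and $\Delta_i$ given by (\ref{eq:qp}), we use the adaptive law of \cite{Source} with $P=I$:
\begin{equation}\label{eq:adapt}
\begin{gathered}
u_i=\hat\theta_i\phi_i,\qquad
\phi_i=\big[x_i^T\ \ \zeta_i(x)^T\ \ \omega(x_i,t)^T\big]^T,\\
\dot{\hat\theta}_i=-\gamma\,\mathrm{sign}(\Lambda)B^T(x_i-z_i)\phi_i^T .
\end{gathered}
\end{equation}
Set $e=x-z$ and $\tilde\theta_i=\hat\theta_i-(B\Lambda)^{-1}[-aI-A,\ kI,\ -B\Xi]$, and let
\[
V=\|e\|^2+\gamma^{-1}\sum_i\mathrm{Tr}\big(\tilde\theta_i^T|\Lambda|\tilde\theta_i\big).
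\]

\textbf{Corollary 1:} Under Assumptions 1 and 2, for any $x(0)$, $\hat\theta_i(0)$ and $z(0)\in\cS^M$, all signals are bounded, each $x_i(t)$ stays within $\sqrt{V(0)}$ of $\cS$, and $e(t)\to0$. Consequently:
\begin{enumerate}
\item[(i)] If $K$ navigates, then $x(t)\to x^\star$ for almost every target and almost every $z(0)$.
\item[(ii)] If $z(0)$ lies in the basin of a trap, then $x(t)$ converges to that trap for every $\gamma$.
\end{enumerate}

The tracking argument is standard \cite{Source,NA} and is recalled in Appendix~\ref{app:cor}.

\section{Example}\label{sec:example}

Take $n=2$ and $a=2$, as in the simulations of \cite{Source}, and join two agents with gain $k=4$. Then
\[
K=\begin{bmatrix}6&-4\\-4&6\end{bmatrix},\qquad\cond(K)=5>\kappa_2 .
\]
Let $\cS=\{p:2\leq\|p\|\leq10\}$, $x_1^\star=(-1,-2)$ and $x_2^\star=(-2,-1)$. At $z_1=(2,0)$ and $z_2=(0,2)$ we have
\[
\begin{aligned}
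y_1&=(3,2),& y_2&=(2,3),\\
f_1&=(10,0),& f_2&=(0,10).
\end{aligned}
\]
This is a deadlock with $\mu_1=\mu_2=5$. The two tangent lines are orthogonal, so $H(v)=\|v\|^2$ on $\mathcal T$. The linearization has eigenvalues $-1,-1,-\alpha_0,-\alpha_0$, and the deadlock is a trap. By Theorems 1 and 2, this pair navigates exactly when $k\leq1+\sqrt3$.

For four agents, $\lambda_M\leq4$. With $a=2$, every connected four-agent graph therefore navigates when $k\leq(1+\sqrt3)/2$. By Theorem 3(ii), the four-cycle can be trapped at every larger gain.

\section{Conclusions}

In a sphere world, decentralized safety filters put a ceiling on the coupling gain of an isotropic formation controller. We determined the best ceiling valid for all graphs in every dimension, and the exact one for each bipartite graph in the plane. Neither depends on the barrier, the filter gain or the adaptation gain.

We have not determined the exact threshold of a general individual graph. We also leave open whether almost global convergence holds for the null set of targets excluded in Definition 4(b), for which we prove only that all deadlocks are unstable. Underactuated agents and inter-agent constraints are further directions.

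\appendix

\subsection{Lemma 1}\label{app:lemma}

\begin{proof}
\emph{The flow.} Let $J(z)=\frac12\ip{y}{Ky}$, so that $f=\nabla J$. Since $\dot z_i=-f_i-k(\Delta_i-\Delta_i^\star)$, problem (\ref{eq:qp}) projects $-f_i$ onto the admissible velocities. Thus $\dot z=F(z)$ with
\begin{equation}\label{eq:F}
F_i=-f_i+\frac{\big[\nabla h(z_i)^Tf_i-\alpha_0h(z_i)\big]_+}{\|\nabla h(z_i)\|^2}\nabla h(z_i).
\end{equation}
At a point of $\cS$ where $\nabla h=0$ we have $h>0$, so the correction term is zero nearby. Hence $F$ is locally Lipschitz on a neighborhood of $\cS^M$. The inequality $\frac{d}{dt}h(z_i)\geq-\alpha_0h(z_i)$ makes the compact set $\cS^M$ forward invariant.

On $\cS^M$ zero velocity is admissible, so the projection inequality gives $\ip{f_i}{F_i}\leq-\|F_i\|^2$. Thus $\dot J\leq-\|F\|^2$, and by LaSalle's principle every limit point of a solution is an equilibrium. At zero velocity the constraint is active exactly when $h(z_i)=0$, so the optimality conditions of (\ref{eq:qp}) give (\ref{eq:kkt}).

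\emph{Linearization.} A \emph{face} is a product of $M$ factors, each equal to $\R^n$ or to a boundary sphere. There are finitely many faces. To an equilibrium we assign the face $\mathcal M$ whose spherical factors are the touched spheres. By (\ref{eq:kkt}), the equilibrium is a critical point of $J|_{\mathcal M}$. The tangent space is $\mathcal T$. Since the derivative of $\nu$ along a tangent vector $v_i$ is $\sigma v_i$, the Hessian is $H|_{\mathcal T}$.

Suppose that $\ell_i>0$ for all $i\in\cC$. Near the equilibrium, the bracket in (\ref{eq:F}) has a positive argument for $i\in\cC$ and a negative one otherwise, so $F$ is smooth there. Moreover, $\frac{d}{dt}h(z_i)=-\alpha_0h(z_i)$ for $i\in\cC$, and $F$ restricts on $\mathcal M$ to the negative Riemannian gradient of $J$. The Jacobian is therefore block triangular. Its eigenvalues are $-\alpha_0$, repeated $|\cC|$ times, and those of $-H|_{\mathcal T}$.

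\emph{Part (ii).} The Jacobian is Hurwitz. By the implicit function theorem, the nondegenerate critical point persists for nearby targets, as do all the strict inequalities. Neither the critical point nor these inequalities depend on $h$ or $\alpha_0$.

\emph{Part (i), property (a).} The critical values of $J$ on a face form a semialgebraic subset of $\R$, which is null by Sard's theorem and hence finite. A deadlock $\bar z$ therefore has a compact neighborhood in which every equilibrium has value $J(\bar z)$. Since $H$ has a negative direction, there are points of $\cS^M$ arbitrarily near $\bar z$ with $J<J(\bar z)$. The limit points of their solutions are equilibria with $J<J(\bar z)$. These solutions must leave the neighborhood, so $\bar z$ is unstable.

\emph{Part (i), property (b).} For a face $\mathcal M$ with spherical factors indexed by $\cC$, define
\[
G(z,\ell)=z-K^{-1}\big(\ell_i\nu(z_i)\big)_i,\quad (z,\ell)\in\mathcal M\times\R^{\cC},
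\]
where entries with $i\notin\cC$ are zero. This is a smooth map between manifolds of dimension $nM$, and an equilibrium with face $\mathcal M$ satisfies $G(z,\ell)=x^\star$. By Sard's theorem, almost every target is, for all faces, a regular value of $G$ outside the images of the hypersurfaces $\{\ell_i=0\}$. Fix such a target.

Every equilibrium then has $\ell_i>0$ on $\cC$. Also, $K\,dG(v,\dot\ell)$ has entries $(Kv)_i-\mu_iv_i-\dot\ell_i\nu_i$, so regularity means that $H|_{\mathcal T}$ is nondegenerate. All equilibria are thus hyperbolic. By compactness they are finite in number, and every solution converges to one of them.

Each deadlock has a positive eigenvalue, so its local stable manifold is null. A solution converging to it lies in that manifold at some integer time. The time-$t$ maps of a locally Lipschitz field have locally Lipschitz inverses, so the initial states of such solutions form a null set.
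\end{proof}

\subsection{Theorem 1}\label{app:one}

\begin{proof}
By Lemma 1(i), it suffices to derive a contradiction from a deadlock with $H\geq0$ on $\mathcal T$. For $i\notin\cC$, put $\ell_i=0$ and choose any unit vector $\nu_i$. Then $f=Ky\neq0$ and $f_i=\ell_i\nu_i$ for all $i$. By (\ref{eq:sphere}),
\begin{equation}\label{eq:mu}
\begin{aligned}
\mu_i\|y_i\|^2&>2\ip{y_i}{f_i}&&\text{if }f_i\neq0,\\
\mu_i&=0&&\text{if }f_i=0 .
\end{aligned}
\end{equation}
These relations and the sign of $H$ are all that we use. They are preserved when $(K,y_i,f_i,\mu_i)$ is replaced by $(\Sigma K\Sigma,\ y_i/\Sigma_{ii},\ \Sigma_{ii}f_i,\ \Sigma_{ii}^2\mu_i)$. We may therefore assume that the spectrum of $K$ lies in $[1/\kappa_n,1]$.

\emph{Step 1: eliminating the radii.} Put
\[
W=I-K\succeq0,\quad m=Wy=y-f,\quad d_i=1-\mu_i .
\]
The assumption on $H$ gives
\begin{equation}\label{eq:W}
\ip{v}{Wv}\leq\sum_id_i\|v_i\|^2\quad\text{if }v_i\perp\nu_i\text{ for all }i .
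\end{equation}
Taking $v$ supported on one agent shows $d_i\geq W_{ii}\geq0$. If $f_i\neq0$, then (\ref{eq:mu}) gives
\begin{equation}\label{eq:d}
0\leq d_i\|y_i\|^2<\|m_i\|^2-\|f_i\|^2 .
\end{equation}
In that case $m_i\neq0$, so row $i$ of $W$ is nonzero, and $W\succeq0$ forces $W_{ii}>0$. If $f_i=0$, then $d_i=1$. Hence $d_i>0$ for all $i$.

For each $i$ with $m_i\neq0$, define
\[
c_i=\frac{\ip{m_i}{\nu_i}}{\|m_i\|},\quad t_i=\frac{\|f_i\|}{\|m_i\|}\in[0,1),\quad \xi_i=t_ic_i .
\]
Since $y_i=m_i+f_i$, (\ref{eq:d}) yields
\begin{equation}\label{eq:g}
\frac1{d_i}\geq g_i:=\frac{1+2\xi_i+t_i^2}{1-t_i^2}>0 .
\end{equation}
The first inequality is an equality if $f_i=0$. It is strict if $f_i\neq0$, which holds for at least one $i$.

Let $\av[\cdot]$ denote the average over these indices with weights $\|m_i\|^2/\|m\|^2$. Put $\bar\xi=\av[\xi_i]$ and $\delta=1/(\kappa_n-1)\in(0,1)$. Every eigenvalue $\lambda$ of $K$ satisfies $\lambda\geq\delta(1-\lambda)\geq0$, so $WK\succeq\delta W^2$. Therefore
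\begin{equation}\label{eq:lower}
\bar\xi=\frac{\ip{m}{f}}{\|m\|^2}=\frac{\ip{y}{WKy}}{\ip{y}{W^2y}}\geq\delta .
\end{equation}
We will show that $\bar\xi<\delta$.

\emph{Step 2: test directions.} Let $\Pi_i=I-\nu_i\nu_i^T$. For any $C\in\R^{n\times n}$, set $w_i=Cy_i$ and $v_i=\Pi_iCm_i/d_i$. Then $(Ww)_i=Cm_i$. Expanding $0\leq\ip{v-w}{W(v-w)}$ and using (\ref{eq:W}) gives
\begin{equation}\label{eq:test}
\sum_i\frac{\|\Pi_iCm_i\|^2}{d_i}\leq\sum_i\ip{Cy_i}{Cm_i}.
\end{equation}
Note that $\ip{y_i}{m_i}=\|m_i\|^2(1+\xi_i)$. The choice $C=I$ gives
\begin{equation}\label{eq:dil}
\av\big[(1-c_i^2)/d_i\big]\leq1+\bar\xi .
\end{equation}
Next let $C$ range over the matrices $E_{jl}-E_{lj}$, $j<l$, where the $E_{jl}$ are the matrix units. They satisfy $\sum_CC^TC=(n-1)I$ and $\sum_C\ip{\nu_i}{Cm_i}^2=\|m_i\|^2(1-c_i^2)$. Summing (\ref{eq:test}) over them gives
\begin{equation}\label{eq:rot}
\av\big[(n-2+c_i^2)/d_i\big]\leq(n-1)(1+\bar\xi).
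\end{equation}
For $n\geq3$, use (\ref{eq:rot}) and put $(q,N)=(n-2,n-1)$. For $n=2$, add $\frac12$ of (\ref{eq:dil}) to $\frac32$ of (\ref{eq:rot}) and put $(q,N)=(\frac12,2)$. In both cases $q>0$, and (\ref{eq:g}) gives
\begin{equation}\label{eq:avg}
\av\big[(q+c_i^2)g_i\big]<N(1+\bar\xi).
\end{equation}

\emph{Step 3: a convex lower bound.} For $\xi\geq0$ define
\[
\Phi(\xi)=\Big(\sqrt{(1+2\xi)(q+\xi^2)}+\xi\sqrt{2(1+\xi)}\Big)^2,
\]
and let $\Phi(\xi)=q(1+2\xi)$ for $\xi<0$. Dropping the index $i$, we have
\[
\begin{aligned}
g&=(1+2\xi)+\frac{2t^2(1+\xi)}{1-t^2},\\
q+c^2&=(q+\xi^2)+c^2(1-t^2).
\end{aligned}
\]
For $\xi\geq0$, the Cauchy--Schwarz inequality gives $(q+c^2)g\geq\Phi(\xi)$. For $-1<\xi<0$ the same bound follows from $(q+c^2)g\geq qg\geq q(1+2\xi)$.

The function $\Phi$ is convex. Indeed, with $Q=(1+\xi)(1+2\xi)$, for $\xi\geq0$ it equals
\[
(1+2\xi)(q+\xi^2)+2\xi^2(1+\xi)+2\sqrt2\sqrt{q+\xi^2}\;\xi\sqrt Q .
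\]
The polynomial part has nonnegative coefficients. The factors $\sqrt{q+\xi^2}$ and $\xi\sqrt Q$ are nonnegative, increasing and convex, the second because
\[
(\xi\sqrt Q)''=\frac{4QQ'-\xi}{4Q^{3/2}}>0 .
\]
Their product is therefore convex. At $0$, $\Phi$ is continuous and its slope rises from $2q$ to $2q+2\sqrt{2q}$.

\emph{Step 4: conclusion.} Jensen's inequality and (\ref{eq:avg}) give $\Phi(\bar\xi)<N(1+\bar\xi)$. Since $\bar\xi>0$, this reads $\psi(\bar\xi)<\sqrt N$, where
\[
\psi(\xi)=\sqrt{\frac{1+2\xi}{1+\xi}\,(q+\xi^2)}+\sqrt2\,\xi
\]
is increasing on $[0,\infty)$.

We claim that $\psi(\delta)=\sqrt N$. As $N\geq2$ and $\delta<1$, this is equivalent to
\[
(1+2\delta)(q+\delta^2)=(1+\delta)(\sqrt N-\sqrt2\,\delta)^2 .
\]
For $n=2$ this reduces to $2\delta^2+2\delta=1$. For $n\geq3$ it reduces to
\[
(1+\delta)^2=N\delta+2\sqrt{2N}\,\delta(1+\delta).
\]
On substituting $\delta=1/(\kappa_n-1)$, each becomes (\ref{eq:kappa}), which proves the claim. Hence $\bar\xi<\delta$, contradicting (\ref{eq:lower}).
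\end{proof}

\subsection{Theorem 2}\label{app:two}

We first describe how to build a trap. Suppose we are given $y$, a nonempty index set $\cC$, and, for $i\in\cC$, unit vectors $\nu_i$ and numbers $\ell_i,r_i>0$ such that:
\begin{enumerate}
\item[(T1)] $(Ky)_i=\ell_i\nu_i$ for $i\in\cC$, and $(Ky)_i=0$ otherwise;
\item[(T2)] $\|y_i\|^2>2r_i\ip{y_i}{\nu_i}$ for $i\in\cC$;
\item[(T3)] $H$ is positive definite on $\mathcal T$, with $\mu_i=\ell_i/r_i$ for $i\in\cC$.
\end{enumerate}
Choose points $o_1,\dots,o_M$ far apart. For $i\in\cC$, place an obstacle of radius $r_i$ at $o_i$ and put $z_i=o_i+r_i\nu_i$. For $i\notin\cC$, put $z_i=o_i$. Let $x^\star=z-y$ and enclose everything in a large ball. By (T2), the target lies in $(\interior\cS)^M$, and Lemma 1(ii) shows that $K$ can be trapped. If all agents are in contact and all $r_i$ are equal, we may instead let all $o_i$ coincide and use one obstacle.

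\begin{proof}
(i) Dividing $K$ and the $\ell_i$ by $a$ does not affect (T1)--(T3). So take $K=\kappa I-(\kappa-1)\mathbf 1\mathbf 1^T/n$ with $\kappa>\kappa_n$. Let $\eta_1,\dots,\eta_n\in\R^{n-1}$ be the unit vertices of a regular simplex, so that $\sum_i\eta_i=0$ and $\sum_i\eta_i\eta_i^T=\frac n{n-1}I$. For $c,s>0$ with $c^2+s^2=1$ and $c^2\geq1/n$, put
\[
\nu_i=(c,\,s\eta_i),\qquad y_i=(c,\,s\eta_i/\kappa).
\]
Then (T1) holds with all agents in contact and $\ell_i=1$. For a common radius $r$, (T2) reads $1/r>\mu_-$, where
\[
\mu_-=\frac{2\ip{y_i}{\nu_i}}{\|y_i\|^2}=2+\frac{2(\kappa-1)s^2}{1+(\kappa^2-1)c^2}.
\]
Since $c^2\geq s^2/(n-1)$, we have $\sum_i\nu_i\nu_i^T\succeq\frac{ns^2}{n-1}I$. For $v\in\mathcal T$ and any unit vector $w\in\R^n$,
\[
\Big\langle w,\sum_iv_i\Big\rangle^2\leq\|v\|^2\sum_i\|\Pi_iw\|^2\leq n\Big(1-\frac{s^2}{n-1}\Big)\|v\|^2 .
\]
Hence $\ip{v}{Kv}\geq\mu_+\|v\|^2$ with $\mu_+=1+(\kappa-1)s^2/(n-1)$, and (T3) holds if $1/r<\mu_+$. A suitable $r$ exists when $\mu_+>\mu_-$, that is, when
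\begin{equation}\label{eq:sharp}
\frac1{n-1}>\frac1{(\kappa-1)s^2}+\frac2{1+(\kappa^2-1)c^2}.
\end{equation}
The right side decreases strictly in $\kappa$. It thus suffices to choose $c$ so that equality holds at $\kappa=\kappa_n$.

For $n=2$, take $c^2=1/2$. At $\kappa_2$ the right side is $(\sqrt3-1)+(2-\sqrt3)=1$.

For $n\geq3$, put $N=n-1$ and $b=\sqrt{2N}$, and take
\[
c^2=\frac{b\kappa_n-1}{\kappa_n^2-1},\qquad s^2=\frac{\kappa_n(\kappa_n-b)}{\kappa_n^2-1}.
\]
Both are positive because $\kappa_n\geq\chi_n/2>b\geq2$. By (\ref{eq:kappa}), $\kappa_n^2-1=(N+2b)\kappa_n-n$. So $c^2\geq1/n$ is equivalent to $(N-1)b\geq N$, which holds for $N\geq2$. At $\kappa_n$ the right side of (\ref{eq:sharp}) is
\[
\frac{\kappa_n+1}{\kappa_n(\kappa_n-b)}+\frac2{b\kappa_n}
=\frac{(N+b)\kappa_n-N}{N\kappa_n(\kappa_n-b)}=\frac1N,
\]
again by (\ref{eq:kappa}).

(ii) Let $M<n$ and consider a deadlock. Choose a unit vector $w$ orthogonal to all $\nu_i$, $i\in\cC$. For $j=1,\dots,n$, define $v^{(j)}\in\mathcal T$ by $v^{(j)}_i=(y_i)_j\,w$. By (\ref{eq:mu}),
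\[
\sum_jH(v^{(j)})=\ip{y}{Ky}-\sum_i\mu_i\|y_i\|^2<-\ip{y}{Ky}<0,
\]
so Lemma 1(i) applies.

Now let $M\geq n$ and $\cC=\{1,\dots,n\}$. For $i\in\cC$, let $\nu_i$ be the $i$-th coordinate vector, $\ell_i=1$ and $r_i=1/(2aM)$. Define $y$ by (T1). As $k\to\infty$, $K^{-1}\to\mathbf 1\mathbf 1^T/(aM)$, so every coordinate of every $y_i$ tends to $1/(aM)$. Since $n\geq2$, (T2) holds for large $k$.

For $v\in\mathcal T$, the $j$-th coordinates of the $v_i$ form a vector of $\R^M$ that vanishes at vertex $j$. Since $\cG$ is connected, $L$ is positive definite on such vectors. Thus $\ip{v}{Kv}\geq k\epsilon\|v\|^2$ for some $\epsilon>0$ independent of $k$. As $\mu_i\leq2aM$, (T3) also holds for large $k$.
\end{proof}

\subsection{Theorem 3}\label{app:three}

\begin{proof}
(i) Let $\Sigma=(aI+kD(\cG))^{-1/2}$. The matrix $I-\Sigma K\Sigma$ is symmetric and similar to (\ref{eq:rho}). Hence
\[
\cond(\Sigma K\Sigma)\leq\frac{1+\rho}{1-\rho}\leq2+\sqrt3,
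\]
and Theorem 1 applies.

(ii) and (iii). Let $w\in\R^M$ be a positive Perron eigenvector of (\ref{eq:rho}), so that $k\sum_{j\in\mathcal N_i}w_j=\rho K_{ii}w_i$. For $j\in\mathcal N_i$ put $\pi_{ij}=kw_j/(\rho K_{ii}w_i)$. These numbers sum to one over $j$.

Choose a partition $\mathcal V_1\cup\mathcal V_2$ of the vertices that maximizes the sum of $w_iw_j$ over the cut edges. Let $\mathcal N_i^+$ be the neighbors of $i$ on its own side, and $\mathcal N_i^-$ those on the other side. Put
\[
p_i=\sum_{j\in\mathcal N_i^-}\pi_{ij},\quad\beta_i=1-\rho+\rho p_i,\quad\tau_*=\min_i\frac{\rho p_i}{\beta_i}<1 .
\]
Moving one vertex cannot improve the cut, so $p_i\geq1/2$ and $\tau_*\geq\rho/(2-\rho)$. For a bipartite graph, $p_i=1$ and $\tau_*=\rho$. The hypothesis of either (ii) or (iii) thus gives $\tau_*>1/\sqrt3$.

Consider the equations
\begin{equation}\label{eq:tau}
\tau_i=\rho\sum_{j\in\mathcal N_i^+}\pi_{ij}\tau_j+\rho p_i .
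\end{equation}
The right side is a contraction in the maximum norm. On $[\tau_*,1]^M$ it is at most $\rho$ and at least $(1-\beta_i)\tau_*+\beta_i\tau_*=\tau_*$. So (\ref{eq:tau}) has a solution in this box.

Let all agents be in contact, take $r_i=\frac23w_i$, and set
\[
\begin{aligned}
y_i&=w_i(1,\tau_i),&\nu_i&=(1,0)&&(i\in\mathcal V_1),\\
y_i&=w_i(\tau_i,1),&\nu_i&=(0,1)&&(i\in\mathcal V_2).
\end{aligned}
\]
By (\ref{eq:tau}), the component of $(Ky)_i$ orthogonal to $\nu_i$ vanishes. The component along $\nu_i$ is
\[
\ell_i=K_{ii}w_i\Big(\beta_i-\rho\sum_{j\in\mathcal N_i^-}\pi_{ij}\tau_j\Big)\geq K_{ii}w_i(1-\rho)>0 .
\]
This proves (T1). Condition (T2) is $1+\tau_i^2>4/3$, which holds. Since $\rho p_i\geq\beta_i\tau_*$, we also have $\ell_i\leq K_{ii}w_i\beta_i(1-\tau_*^2)$, and so
\begin{equation}\label{eq:mubound}
\mu_i=\ell_i/r_i<K_{ii}\beta_i .
\end{equation}

For $v\in\mathcal T$, vectors on opposite sides of the cut are orthogonal. On each uncut edge use
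\[
2\ip{v_i}{v_j}\leq\frac{w_j}{w_i}\|v_i\|^2+\frac{w_i}{w_j}\|v_j\|^2 .
\]
This gives
\[
\ip{v}{Kv}\geq\sum_iK_{ii}\big(1-\rho(1-p_i)\big)\|v_i\|^2=\sum_iK_{ii}\beta_i\|v_i\|^2 .
\]
With (\ref{eq:mubound}), this proves (T3), so $K$ can be trapped.

Finally, take the complete graph on $M$ vertices with $kM=(1+\sqrt3)a$. It navigates by (\ref{eq:gain}), and
\[
\rho=\frac{k(M-1)}{a+k(M-1)}\longrightarrow\frac{1+\sqrt3}{2+\sqrt3}=\sqrt3-1
\]
as $M\to\infty$. The constant in (iii) is therefore optimal.
\end{proof}

\subsection{Corollary 1}\label{app:cor}

\begin{proof}
The filtered reference model does not depend on $x$. By Lemma 1 it stays in the compact set $\cS^M$, on which $\Delta$ is a continuous function of $z$. From (\ref{eq:plant}), (\ref{eq:ref}) and (\ref{eq:adapt}),
\[
\dot e_i=-(Ke)_i+B\Lambda\tilde\theta_i\phi_i,\qquad\dot V=-2\ip{e}{Ke}.
\]
Thus $e$ and $\tilde\theta_i$ are bounded, $\|e(t)\|^2\leq V(0)$, and $e\in\mathcal L_2$. It follows that $\phi_i$ and $\dot e$ are bounded, and Barbalat's lemma gives $e(t)\to0$. Hence $x(t)$ has the same limit as $z(t)$ whenever the latter converges, which proves (i) and (ii).
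\end{proof}

\end{document}
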